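# A sharp inequality for the mean distance to the least concave majorant, and the exact order of its deficit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Lambda_n$ estimate the primitive of a nonincreasing function $\lambda$ on $[0,1]$, and let $\widehat\Lambda_n$ be its least concave majorant. For smooth $\lambda$ with $\lambda'<0$, the statistic $n^{2p/3}\int(\widehat\Lambda_n-\Lambda_n)^p$ is known to be asymptotically normal around an explicit constant $m$. We show that in the Gaussian white noise model $m$ bounds its mean for every $n$, every $p\ge1$ and every nonincreasing $\lambda$. When $m$ is finite, we determine the deficit up to factors depending only on $p$. For estimators with a suitable Brownian approximation, and when $\int|\lambda'|^{-(2p+2)/3}<\infty$, we deduce a necessary and sufficient condition for the central limit theorem with centering $m$. For bi-Lipschitz $\lambda$ the condition is $\|\lambda'(\cdot+h)-\lambda'\|_2=o(h^{1/4})$. It fails for a density whose derivative is Hölder continuous of order $1/4$.

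## 1. Introduction

A Grenander-type estimator of a nonincreasing function $\lambda$ is the slope of the least concave majorant $\widehat\Lambda_n$ of an unconstrained estimator $\Lambda_n$ of its primitive $\Lambda$. The effect of the shape constraint is measured by $A_n=n^{2/3}(\widehat\Lambda_n-\Lambda_n)$. Kiefer and Wolfowitz (1976) bound the supremum of this process in the density model, and Durot and Lopuhaä (2014) do so in a general setting. Its local limit was found by Wang (1994) and Kulikov and Lopuhaä (2006). For concave distribution functions that need not be strictly concave, Beare and Fang (2017) study $\widehat\Lambda_n$ on the coarser scale $n^{-1/2}$.

Durot and Tocquet (2003), for regression, and Kulikov and Lopuhaä (2008), for densities, prove that
$$n^{1/6}\Big(\int_0^1A_n(t)^pw(t)\,dt-m\Big)\xrightarrow{d}N(0,\sigma^2),\tag{1}$$
with explicit $m$ and $\sigma^2$. Lopuhaä and Musta (2018) obtain (1) in the general setting of Durot (2007), and Lopuhaä and Musta (2019) apply that analysis to smoothed isotonic estimators. They assume that $\lambda$ is twice continuously differentiable with $\inf|\lambda'|>0$, although $m$ and $\sigma^2$ involve only $\lambda'$. For a related statistic, the $L_p$-error of the slope, Durot (2007) requires $\lambda'$ to be Hölder continuous of order greater than $3/4$. We know of no published necessary condition for (1), nor of a finite sample comparison between $m$ and the true mean.

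Here we determine how far the assumptions on $\lambda$ can be relaxed. In the white noise model, $m$ turns out to be the supremum of the mean over all sample sizes, and we give matching upper and lower bounds for the difference. In the general setting, the same estimates characterize the functions with $\int|\lambda'|^{-(2p+2)/3}<\infty$ for which (1) holds, for weights bounded away from zero. Examples show that the critical Hölder exponent of $\lambda'$ is $1/4$, and that the critical dimension of a Cantor component of $\lambda$ is $1/2$. Finally, in the white noise model at the critical exponent, the true mean cannot be estimated accurately enough to take the place of $m$.

Our inequality is in the spirit of the rearrangement inequality of Lorentz (1953) for supermodular functions, and of its use by Rolski (1986) for queues with a fluctuating arrival rate. What we add is the observation that the distance to the concave majorant is supermodular in the curvature of the drift, and a two-sided estimate of the resulting loss.

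## 2. Main results

Let $\lambda:[0,1]\to\mathbb R$ be nonincreasing and $\Lambda(t)=\int_0^t\lambda$. On $(0,1)$ write $-d\lambda=\kappa\,dt+d\nu$, where $\kappa=|\lambda'|$ almost everywhere and $\nu$ is singular. For an interval $I$, let $D_IX=\mathrm{CM}_IX-X$, where $\mathrm{CM}_IX$ is the least concave majorant of $X$ on $I$. Put $D=D_{[0,1]}$.

Let $W$ be a two-sided Brownian motion and $\zeta=D_{\mathbb R}[W(t)-t^2]$. We fix $p\ge1$. For a variance function $L'$ and a weight $w$, the constants in (1) are
$$m=\mathbb E[\zeta(0)^p]\int_0^1\Big(\frac{2L'(t)^2}{\kappa(t)}\Big)^{p/3}w(t)\,dt,$$
$$\sigma^2=\int_0^1\frac{2^{(2p+5)/3}L'(t)^{(4p+1)/3}}{\kappa(t)^{(2p+2)/3}}w(t)^2\,dt\int_0^\infty\mathrm{cov}(\zeta(0)^p,\zeta(s)^p)\,ds .$$
Whenever a sample size is present, $h=n^{-1/3}$. Positive constants $c,C$ may change from line to line.

The first result does not require Gaussian noise.

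**Theorem 1.** *Let $N$ be a continuous process on $\mathbb R$ with stationary increments, such that $N(t)=o(t^2)$ almost surely as $|t|\to\infty$. Let $\phi:[0,\infty)\to[0,\infty)$ be convex with $\phi(0)=0$. For $\theta>0$, put $N_\theta(t)=N(t)-\theta t^2/2$ and $g(\theta)=\mathbb E\phi(D_{\mathbb R}N_\theta(0))$, and let $g(0)=g(0+)$. Then, for every nonincreasing $\lambda$,*
$$\mathbb E\int_0^1\phi\big(D[\Lambda+N](t)\big)\,dt\le\int_0^1g(\kappa(t))\,dt .$$

By the *white noise model* we mean $\Lambda_n=\Lambda+n^{-1/2}W$, with $L'=w=1$. In this model Theorem 1 and Brownian scaling give, for every $n$,
$$m_n:=\mathbb E\int_0^1A_n(t)^p\,dt\le m.\tag{2}$$

To explain the proof we need some notation. Let $X$ be continuous on $I$, where either $I$ is compact, or $I=\mathbb R$ and $X(t)/|t|\to-\infty$. The components of $\{D_IX>0\}$ are bounded open intervals, which we call *faces*. Let $F(t)$ be the face containing $t$, or the empty set if there is none. For $J=(a,b)$ and $t,u\in J$, put
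$$\Delta_JX(t)=\frac{b-t}{b-a}X(a)+\frac{t-a}{b-a}X(b)-X(t),\qquad G_J(t,u)=\frac{(t\wedge u-a)(b-t\vee u)}{b-a}.$$
Both are set to zero when an argument lies outside $J$. The kernel $G_J$ increases with $J$. For continuous convex $V$,
$$D_IX(t)=\max_{J\subset I}\Delta_JX(t)=\Delta_{F(t)}X(t),\qquad \Delta_JV(t)=\int G_J(t,u)\,V''(du).\tag{3}$$
In particular, restricting $X$ to a closed interval that contains a face changes neither that face nor the values of $D_IX$ on it. Adding an affine function to $X$ changes nothing. With $\phi'$ the right derivative, define
$$\psi_I(X;t,u)=\phi'(D_IX(t))\,G_{F(t)}(t,u),$$
and set $\psi_I=0$ for $t\notin I$. The idea is to raise the curvature gradually wherever it is below a level $\theta$, and to record how the distance decreases.

**Lemma 2.** *(i) If $I'\subset I$ and $V$ is continuous and convex on $I'$, then $D_{I'}[X-V]\le D_IX$ on $I'$, each face of $X-V$ on $I'$ lies in a face of $X$, and $\psi_{I'}(X-V;t,u)\le\psi_I(X;t,u)$.*

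*(ii) Let $\kappa:I\to[0,\infty)$ be measurable and $X_\theta=X-V_\theta$, where $V_\theta''=(\theta-\kappa)_+$. Then*
$$\phi(D_IX(t))=\int_0^\infty\int_{\{\kappa<\theta\}}\psi_I(X_\theta;t,u)\,du\,d\theta .$$

For $X=\Lambda+N$, the drift of $X_\theta$ has curvature $\theta\,dt+\eta_\theta$ on $(0,1)$, where
$$\eta_\theta=(\kappa-\theta)_+\,dt+\nu .$$
Theorem 1 results from discarding $\eta_\theta$ and the boundary. To measure what is lost, give $\eta_\theta$ infinite mass at $0$ and at $1$. Let $S_\theta=\{u\in(0,1):\kappa(u)<\theta\}$ and define
$$Q_h(u,\theta)=\min\Big\{1,\frac{\eta_\theta[u-r,u+r]}{\theta r}\Big\},\qquad r=h\theta^{-2/3},$$
$$\Omega(h)=\int_0^\infty\theta^{-1-p/3}\int_{S_\theta}Q_h(u,\theta)\,du\,d\theta .$$
Here $r$ is the typical length of a face at curvature $\theta$. Thus $\Omega$ records how much curvature above a level lies within one face length of curvature below it. Our main result is that this quantity is the deficit in (2), up to constants.

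**Theorem 3.** *Consider the white noise model. There are $c,C>0$, depending only on $p$, such that for every $n\ge1$ and every nonincreasing $\lambda$ with $m<\infty$,*
$$c\,\Omega(n^{-1/3})\le m-m_n\le C\,\Omega(n^{-1/3}).$$
*Moreover $m_n\to m$, so that the constant in (2) is best possible for each such $\lambda$.*

From now on $\phi(x)=x^p$, except in the proofs of Lemma 2 and Theorem 1. The proof of Theorem 3 starts with a bound on the size of a face. We write $\|\cdot\|_k$ for the $L_k$-norm of a random variable.

**Lemma 4.** *Let $X=\Lambda+h^{3/2}N$ on $I$, where $\Lambda$ is concave with $\Lambda''=-\kappa$ almost everywhere. Fix $t\in I$ and suppose that $\big\|\sup_{|y-t|\le r}|N(y)-N(t)|\big\|_k\le C_k\sqrt r$ for all $r>0$ and $k\ge1$. Let*
$$M(t)=\sup_{t\in J\subset I}\frac1{|J|}\int_J\frac{dy}{\kappa(y)},$$
*the supremum being over bounded intervals. Then, with $C_k'$ depending only on $k$ and the constants above,*
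$$\big\||F(t)|\big\|_k\le C'_k\,hM(t)^{2/3},\qquad\Big\|\sup_{F(t)}D_IX\Big\|_k\le C'_k\,h^2M(t)^{1/3}.$$

Let $Z(s)=W(s)-s^2/2$ and $\rho(s)=\mathbb E\psi_{\mathbb R}(Z;s,0)$. The central step is a quantitative form of Lemma 2(i). Its lower bound expresses that extra curvature of total mass $\epsilon$ breaks a face with probability at least of order $\epsilon$.

**Lemma 5.** *Let $V$ be continuous and convex on a compact interval $I$ with $0$ in its interior. Let $\eta=V''$ in the interior, with infinite mass at both endpoints. Put $e(r)=\min\{1,\eta[-r,r]\}$ and $\delta(s)=\rho(s)-\mathbb E\psi_I(Z-V;s,0)$. For all $R\ge1$, $k\ge2$ and $s\in\mathbb R$,*
$$c_R\,e(R)\,\mathbf 1_{\{|s|\le R\}}\le\delta(s)\le\frac{C_k}{(1+|s|)^2}\sum_{j\ge1}j^{-k}e(j),$$
*where $c_R,C_k>0$ do not depend on $V$ or $I$.*

The upper bound involves all larger scales. The next lemma reduces these to a single one.

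**Lemma 6.** *There is a constant $C$, depending only on $p$, such that $\Omega(yh)\le Cy^C\Omega(h)$ for all $h>0$ and $y\ge1$.*

We now combine these lemmas. For later use we allow a variance function and a weight. Put
$$\tilde m_n=h^{-2p}\int_0^1\mathbb E\Big[D\big[\Lambda+h^{3/2}L'(t)^{1/2}W\big](t)^p\Big]w(t)\,dt,$$
$$\Theta(h)=\int_0^\infty\theta^{-1-p/3}\min\{|S_\theta|,h\theta^{-2/3}\}\,d\theta .$$

**Lemma 7.** *Let $L'$ and $w\ge0$ have bounded variation, with $\inf L'>0$, and suppose that $\int_0^1\kappa^{-p/3}<\infty$. Then $\tilde m_n=m-b_n+\varepsilon_n$, where*
$$c\,(\inf w)\,\Omega(h)\le b_n\le C\,\Omega(h),\qquad|\varepsilon_n|\le C\,\Theta(h),\tag{4}$$
*and $c,C$ depend only on $p$, $L'$ and $w$. If $L'$ and $w$ are constant, then $\varepsilon_n=0$. If $\int_0^1\kappa^{-(2p+2)/3}<\infty$, then $\Theta(h)=o(h^{1/2})$.*

We turn to a general cadlag estimator $\Lambda_n$, under the following assumptions.

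**(B1)** $\lambda$ is nonincreasing and $\int_0^1|\lambda'(t)|^{-(2p+2)/3}\,dt<\infty$.

**(B2)** There are versions of $\Lambda_n$ and of a Brownian motion or Brownian bridge $B_n$ such that
$$\sup_{t\in[0,1]}\big|\Lambda_n(t)-\Lambda(t)-n^{-1/2}B_n(L(t))\big|=o_P(n^{-5/6}).$$
Here $L(t)=L(0)+\int_0^tL'$, and $L'$ is right-continuous and of bounded variation, with $\inf L'>0$.

**(B3)** $w$ is nonnegative and of bounded variation.

When $\inf w>0$, condition (B1) says exactly that the first integral in $\sigma^2$ is finite. All three conditions follow from assumptions (A1)–(A3) of Lopuhaä and Musta (2018). By Komlós, Major and Tusnády (1975, 1976), (B2) holds for the empirical distribution function, with $L=\Lambda$, whenever $\lambda(1)>0$. It also holds in equispaced regression with centered, nondegenerate i.i.d. errors having a finite sixth moment.

**Theorem 8.** *Assume (B1)–(B3), and let $b_n\ge0$ be as in (4). Then*
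$$n^{1/6}\Big(\int_0^1A_n(t)^pw(t)\,dt-m+b_n\Big)\xrightarrow{d}N(0,\sigma^2).$$
*Hence (1) holds if $\Omega(h)=o(h^{1/2})$ as $h\downarrow0$. If $\inf w>0$, this condition is also necessary.*

Since $b_n\ge0$, a failure of (1) under these assumptions is always a shift to the left. Given Lemma 7, two steps remain: to compare different noise processes, and to prove normality around the true mean. For both, let $N(y)=\int_0^y\sqrt{L'}\,dW$ and $A_n^W=h^{-2}D[\Lambda+h^{3/2}N]$.

**Lemma 9.** *Assume (B1) and (B2). Let either $N^t=L'(t)^{1/2}W$ for all $t$, or $N^t=N-\xi L$ for all $t$, where $\xi$ is any standard normal variable. Put $A_n^*(t)=h^{-2}D[\Lambda+h^{3/2}N^t](t)$. Then*
$$\int_0^1\mathbb E\big|A_n^W(t)^p-A_n^*(t)^p\big|\,dt=o(h^{1/2}).$$

**Lemma 10.** *Assume (B1)–(B3) and let $T_n=h^{-1/2}\int_0^1A_n^W(t)^pw(t)\,dt$. Then $T_n-\mathbb ET_n\xrightarrow{d}N(0,\sigma^2)$.*

For bi-Lipschitz functions, the condition in Theorem 8 does not depend on $p$ and takes a familiar form. Let
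$$\omega(h)=\sup_{0<y\le h}\int_0^{1-y}\big(\lambda'(t+y)-\lambda'(t)\big)^2\,dt .$$

**Corollary 11.** *Let $\lambda$ be absolutely continuous with $0<k_0\le-\lambda'\le k_1<\infty$. Then $\Omega(h)\asymp h+\omega(h)$ as $h\downarrow0$, with constants depending only on $k_0$, $k_1$ and $p$. Under (B2), (B3) and $\inf w>0$, statement (1) holds if and only if $\omega(h)=o(h^{1/2})$.*

In particular, Hölder continuity of $\lambda'$ of any order above $1/4$ suffices in this case. The first example below shows that this cannot be improved.

**Example 12.** Assume (B2), (B3) and $\inf w>0$. In (a) and (b), $\lambda$ is a probability density with $\lambda(1)>0$, so $\Lambda_n$ may be the empirical distribution function.

(a) For $0<s\le1/2$, let $\lambda(t)=3/2-\int_0^t\kappa$, where
$$\kappa(t)=1+\frac{2^s-1}{2}\sum_{j\ge1}2^{-js}\cos(2^{j+1}\pi t).$$
Then $1/2\le\kappa\le3/2$, $\lambda'$ is Hölder continuous of order $s$, and $b_n\asymp n^{-2s/3}$. So (1) fails for $s=1/4$. For $s<1/4$ its left side tends to $-\infty$ in probability.

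(b) Let $\lambda(t)=7/4-t-\Psi_d(t)/2$, where $\Psi_d$ is the Cantor function of the symmetric self-similar Cantor set of dimension $d\in(0,1)$. Then $b_n\asymp n^{-(1-d)/3}$, and (1) holds if and only if $d<1/2$. It therefore fails for the middle-thirds set.

(c) If $\lambda$ is absolutely continuous apart from finitely many jumps, and $\lambda'$ is monotone on each of finitely many intervals covering $[0,1]$, then (B1) implies (1). This covers $|\lambda'(t)|=|t-t_0|^\beta$ for $0\le\beta<3/(2p+2)$.

One might try to repair (1) by estimating the true mean, for instance with a bootstrap. At the critical exponent no estimator is uniformly accurate enough. Let $\mathcal H$ consist of all differentiable $\lambda$ with $1/2\le-\lambda'\le3/2$ and $|\lambda'(t)-\lambda'(u)|\le|t-u|^{1/4}$.

**Theorem 13.** *In the white noise model there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widehat m}\ \sup_{\lambda\in\mathcal H}\mathbb P_\lambda\big(|\widehat m-m_n(\lambda)|\ge cn^{-1/6}\big)>0,$$
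*where the infimum is over all estimators.*

## 3. Proofs

**Proof of Lemma 2.** By (3), $D_{I'}[X-V]\le D_IX$, so faces shrink. Since $G_J$ and $\phi'$ are nonnegative and monotone, (i) follows.

For (ii), let $F$ and $F'$ be the faces at $t$ of $X$ and $X-V$. Inserting each face in the maximum (3) for the other function gives
$$\int G_{F'}(t,u)V''(du)\le D_IX(t)-D_I[X-V](t)\le\int G_F(t,u)V''(du).$$
Apply this to $X_\theta$ and $V=V_{\theta'}-V_\theta$, where $\theta<\theta'$. Then $V''/(\theta'-\theta)$ lies between $\mathbf 1_{\{\kappa\le\theta\}}$ and $\mathbf 1_{\{\kappa<\theta'\}}$. By convexity of $\phi$, the function $f(\theta)=\phi(D_IX_\theta(t))$ satisfies
$$\int_{\{\kappa\le\theta\}}\psi_I(X_{\theta'};t,u)\,du\le\frac{f(\theta)-f(\theta')}{\theta'-\theta}\le\int_{\{\kappa<\theta'\}}\psi_I(X_\theta;t,u)\,du .$$
By (i), $f$ is Lipschitz. Let $\theta\uparrow\theta'$ on the left and $\theta'\downarrow\theta$ on the right. Only countably many level sets of $\kappa$ have positive measure, so for almost every $\theta$,
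$$-f'(\theta)=\int_{\{\kappa<\theta\}}\psi_I(X_\theta;t,u)\,du .$$

It remains to show that $f(\infty)=0$. In (3) we need only consider intervals $J\subset F(t)$ containing $t$. By uniform continuity, $\Delta_JX(t)\to0$ uniformly as the distance from $t$ to the nearer endpoint of $J$ tends to zero. If this distance is at least $\epsilon$, then
$$\Delta_JV_\theta(t)\ge\int G_{(t-\epsilon,t+\epsilon)}(t,u)(\theta-\kappa(u))_+\,du\to\infty .$$
Hence $D_IX_\theta(t)\to0$. ∎

**Proof of Theorem 1.** By stationarity of the increments and invariance under addition of affine functions, $\mathbb E\psi_{\mathbb R}(N_\theta;t,u)$ depends on $(t,u)$ only through $t-u$. Its integrals over $t$ and over $u$ therefore have a common value $H(\theta)$. Lemma 2(ii), applied to $N_{\theta_0}$ with $\kappa\equiv\theta_0$, gives
$$g(\theta_0)=\int_{\theta_0}^\infty H(\theta)\,d\theta .\tag{5}$$
Now take $X=\Lambda+N$ on $[0,1]$. Then $X_\theta=N_\theta-V$, with $V''=\eta_\theta\ge0$ on $(0,1)$. By both parts of Lemma 2 and Tonelli's theorem,
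$$\mathbb E\int_0^1\phi(DX(t))\,dt=\int_0^\infty\!\!\int_{S_\theta}\int_0^1\mathbb E\psi_{[0,1]}(X_\theta;t,u)\,dt\,du\,d\theta\le\int_0^\infty|S_\theta|H(\theta)\,d\theta .$$
By (5), the right side equals $\int_0^1g(\kappa(u))\,du$. ∎

**Proof of Lemma 4.** Assume $M=M(t)<\infty$. Put $r_0=hM^{2/3}$, $\operatorname{osc}(r)=\sup_{|y-t|\le r}|N(y)-N(t)|$ and
$$\Xi=\sup_{r\ge r_0}r_0^{1/2}\operatorname{osc}(r)/r .$$
Splitting the range of $r$ dyadically gives $\|\Xi\|_k\le C_k\sum_{j\ge0}2^{(1-j)/2}$.

Let $\ell=|F(t)|>0$. Let $z$ be the midpoint of $F(t)$ and $J$ its middle half. By Cauchy–Schwarz,
$$\int_J\kappa\ge\frac{|J|^2}{\int_{F(t)}\kappa^{-1}}\ge\frac{\ell}{4M}.$$
Also $G_{F(t)}(z,\cdot)\ge\ell/8$ on $J$. Since $\Delta_{F(t)}X(z)>0$, it follows that $\ell^2/(32M)\le2h^{3/2}\operatorname{osc}(\ell)$. Hence $\ell\le r_0\max(1,64\Xi)$. By concavity of $\Lambda$,
$$\sup_{F(t)}D_IX\le2h^{3/2}\operatorname{osc}(\ell)\le2h^2M^{1/3}\,\Xi\max(1,64\Xi).$$
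Both bounds follow. ∎

**Proof of Lemma 5.** Let $F$ be the face of $Z$ at $0$. By Lemma 4 with $h=M=1$, the variables $|F|$ and $\sup_FD_{\mathbb R}Z$ have finite moments of all orders.

*Upper bound.* For $j\ge1$, let
$$d_j(X)=\psi_{[-j,j]}(X;s,0)-\psi_{[1-j,j-1]}(X;s,0)\ge0,$$
where the second term is zero for $j=1$. Then $\rho(s)=\sum_j\mathbb Ed_j(Z)$. The variable $d_j(Z)$ is at most $p|F|\sup_F(D_{\mathbb R}Z)^{p-1}$, and it vanishes unless $|F|\ge\max(j-1,|s|)$. Hence
$$\|d_j(Z)\|_2\le C_k(1+|s|)^{-2}j^{-k-1}.\tag{6}$$

The integers $j$ with $je(j)^2<1$ form an initial segment $1,\dots,j_0$, possibly empty. For these, $[-j,j]$ lies in the interior of $I$. By Lemma 2(i),
$$\psi_I(Z-V;s,0)\ge\sum_{j\le j_0}d_j(Z-V).$$
Subtract an affine function so that $V(0)=V'(0+)=0$. For $j\le j_0$ we then have $|V'|\le e(j)$ almost everywhere on $[-j,j]$. The Cameron–Martin formula and Cauchy–Schwarz give
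$$|\mathbb Ed_j(Z)-\mathbb Ed_j(Z-V)|\le\|d_j(Z)\|_2\big(\exp(2je(j)^2)-1\big)^{1/2}\le3\sqrt j\,e(j)\|d_j(Z)\|_2 .$$
For $j>j_0$ we have $\mathbb Ed_j(Z)\le\sqrt j\,e(j)\|d_j(Z)\|_2$. Summing and using (6) proves the upper bound.

*Lower bound.* By Lemma 2(i), $\psi_{\mathbb R}(Z;s,0)\ge\psi_I(Z-V;s,0)$ for every path. Let $|s|\le R$ and $\epsilon=e(R)/6>0$. It suffices to find an event of probability at least $c_R\epsilon$ on which the difference is at least $1/16$.

Let $\tilde Z$ be obtained from $Z$ by linear interpolation on $K=[2R,3R]$. On $K$, the process $Z-\tilde Z$ is a Brownian bridge plus a fixed parabola, and it is independent of $\tilde Z$. The event
$$\mathcal E=\{D_{\mathbb R}\tilde Z>1\text{ on }[-3R,5R]\}$$
has positive probability, since it occurs when both $\tilde Z(-4R)$ and $\tilde Z(6R)$ exceed $1+\max_{[-3R,5R]}\tilde Z$. Put
$$\Gamma=\max_K(Z-\mathrm{CM}_{\mathbb R}\tilde Z),\qquad\Phi(y)=\mathbb P(\Gamma\le y\mid\tilde Z).$$

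Gaussian measures are log-concave (Borell, 1974), and $\Gamma$ is a convex functional of the bridge. So $\Phi$ is log-concave. On $\mathcal E$, the full support of the bridge shows that $\Phi$ is positive and strictly increasing on $[-1,\infty)$. In particular it is continuous at $0$. Log-concavity gives $\Phi(-\epsilon)/\Phi(0)\le(\Phi(0)/\Phi(1))^\epsilon$. As $1-x^\epsilon\ge\epsilon(1-x)$ on $[0,1]$, we obtain
$$\mathbb P(\mathcal E,\,-\epsilon<\Gamma<0)\ge\epsilon\,\mathbb E\Big[\mathbf 1_{\mathcal E}\,\Phi(0)\Big(1-\frac{\Phi(0)}{\Phi(1)}\Big)\Big]=c_R\,\epsilon,$$
where $c_R>0$ depends only on $R$.

On this event $\mathrm{CM}_{\mathbb R}Z=\mathrm{CM}_{\mathbb R}\tilde Z$. Hence $F=(a,b)$ contains $[-3R,5R]$, we have $D_{\mathbb R}Z(s)>1$, and $D_{\mathbb R}Z(z)<\epsilon$ for some $z\in K$. Let $F'\subset F$ be the face of $Z-V$ on $I$ at $0$. If $F'$ contained $(-2R,4R)$, then $G_{F'}(z,\cdot)\ge R/6$ on $[-R,R]$, and (3) would give the contradiction
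$$0<D_I[Z-V](z)\le D_{\mathbb R}Z(z)-\frac R6\,\eta[-R,R]<0 .$$
So $F'$ lies in $(-2R,b)$ or in $(a,4R)$. Now
$$\partial_yG_{(a,y)}(s,0)=\frac{(s-a)(-a)}{(y-a)^2}\ge\frac1{16}\quad\text{for }y\in[4R,5R],$$
$$-\partial_xG_{(x,b)}(s,0)=\frac{(b-s)b}{(b-x)^2}\ge\frac14\quad\text{for }x\in[-3R,-2R].$$
Thus $G_F(s,0)-G_{F'}(s,0)\ge1/16$. Since $D_{\mathbb R}Z(s)>1$ and $D_I[Z-V]\le D_{\mathbb R}Z$, the two values of $\psi$ differ by at least as much. ∎

**Proof of Lemma 6.** For $h'\le h''$ we have $Q_{h'}\le(h''/h')Q_{h''}$. So it suffices to prove $\Omega(5h/4)\le C\Omega(h)$ and iterate.

Fix $\theta$ and $u\in S_\theta$. Let $r=h\theta^{-2/3}$, $J=[u,u+5r/4]$ and $q_+=\min\{1,\eta_\theta(J)/(\theta r)\}$. Define $q_-$ in the same way to the left of $u$, so that $Q_{5h/4}(u,\theta)\le q_++q_-$. For $v\in(0,1)$, put
$$x_v=\frac{(\kappa(v)-\theta)_+}{\theta},\qquad\theta_v=\theta(1+2x_v)=\kappa(v)+|\theta-\kappa(v)| .$$
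We claim that
$$q_+\le16\,Q_h(u,\theta)+\frac6r\int_{(0,1)\cap[u,u+r]}\mathbf 1_{\{\theta_v\le3\theta/2\}}\,Q_h(v,\theta_v)\,dv .\tag{7}$$

This is clear if $Q_h(u,\theta)=1$. Otherwise $[u-r,u+r]\subset(0,1)$. Take $v\in[u+r/2,u+3r/4]$. If $x_v>1/4$, then $q_+\le4x_v$. If $x_v\le1/4$, then $\theta_v\le3\theta/2$, so $r'=h\theta_v^{-2/3}$ lies in $[3r/4,r]$, and $J\subset[v-r',v+r']$. From $\eta_\theta(J)\le\eta_{\theta_v}(J)+(\theta_v-\theta)|J|$ we then get
$$q_+\le4x_v+\tfrac32Q_h(v,\theta_v).$$
The average of $x_v$ over these $v$ is at most $4Q_h(u,\theta)$, which proves (7).

Multiply (7) by $\theta^{-1-p/3}$ and integrate, first over $u\in S_\theta$ and then over $\theta$. The first term gives $16\,\Omega(h)$. The second gives at most
$$C\int_0^1\int_0^\infty\theta_v^{-1-p/3}Q_h(v,\theta_v)\,d\theta\,dv\le2C\,\Omega(h),$$
because $\theta\mapsto\theta_v$ has unit speed and covers $[\kappa(v),\infty)$ at most twice. The term $q_-$ is symmetric. ∎

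**Proof of Lemma 7.** Let $\gamma=(L')^{1/3}$, and extend $\gamma$ and $w$ to $\mathbb R$ by their values at the endpoints. Choose $R\ge1$ with $1/R\le\gamma\le R$.

For fixed $t$, apply Lemma 2(ii) to $X=\Lambda+(h\gamma(t))^{3/2}W$. Put $r=h\theta^{-2/3}$ and $\ell=\gamma(t)r$. By Brownian scaling, $s\mapsto X_\theta(u+\ell s)/(\theta\ell^2)$ has, up to an affine function, the law of a process $Z-V$ as in Lemma 5, with
$$\eta(B)=\frac{\eta_\theta(u+\ell B)}{\theta\ell}.$$
Let $\delta=\delta_{t,u,\theta}$ and $e=e_{t,u,\theta}$ be the associated functions. Undoing the scaling multiplies $\psi$ by
$$(\theta\ell^2)^{p-1}\ell=h^{2p}\,\theta^{-1-p/3}\,\gamma(t)^{2p-1}/r .$$
Substituting $t=u+ry$, we find
$$\tilde m_n=\int_0^\infty\theta^{-1-p/3}\int_{S_\theta}\int_{\mathbb R}w(t)\gamma(t)^{2p-1}\,[\rho-\delta]\Big(\frac y{\gamma(t)}\Big)\,dy\,du\,d\theta .\tag{8}$$
The integrand vanishes for $t\notin[0,1]$.

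Define $b_n$ as the right side of (8) with $\delta$ in place of $\rho-\delta$. From the definitions,
$$e(R)\ge Q_h(u,\theta)/R,\qquad e(j)\le jR^2Q_{jRh}(u,\theta).$$
Lemma 5, with $|y|\le1$ for the lower bound, now gives
$$c\,(\inf w)\,\Omega(h)\le b_n\le C_k\sum_{j\ge1}j^{1-k}\,\Omega(jRh).$$
For $k$ large, Lemma 6 bounds the last sum by $C\Omega(h)$.

Next consider the part of (8) that contains $\rho$. For $N=W$, scaling gives $H(\theta)=\theta^{-1-p/3}\int\rho$ in (5). Therefore
$$\frac3p\int\rho=\mathbb E[D_{\mathbb R}Z(0)^p]=2^{p/3}\,\mathbb E[\zeta(0)^p].$$
If we replace $w(t),\gamma(t)$ by $w(u),\gamma(u)$, this part of (8) thus becomes exactly $m$. Let $\varepsilon_n$ be the error of the replacement. It is zero when $w$ and $\gamma$ are constant.

By stationarity, $\rho(s)=\mathbb E[p\,D_{\mathbb R}Z(0)^{p-1}G_{F(0)}(0,-s)]$. The function $G_{F(0)}(0,\cdot)$ is $1$-Lipschitz and vanishes outside $F(0)$. By Lemma 4, $\rho$ is Lipschitz, with $\rho(s)+|\rho'(s)|\le C(1+|s|)^{-4}$ almost everywhere. So the replacement changes the innermost integrand by at most
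$$C(1+|y|)^{-3}\big(|w(u+ry)-w(u)|+|\gamma(u+ry)-\gamma(u)|\big).$$
By bounded variation, the integral of the last factor over $u\in S_\theta$ is at most $C\min\{|S_\theta|,r|y|\}$. Hence $|\varepsilon_n|\le C\Theta(h)$.

Finally, splitting the integral at $\theta_0$ gives
$$\Theta(h)\le\theta_0^{(p+2)/3}\int_0^{\theta_0}\theta^{-1-(2p+2)/3}|S_\theta|\,d\theta+Ch\,\theta_0^{-(p+2)/3}.$$
If $\int\kappa^{-(2p+2)/3}<\infty$, the integral on the right tends to zero with $\theta_0$. Taking $\theta_0^{(p+2)/3}=h^{1/2}/\epsilon$ gives $\limsup h^{-1/2}\Theta(h)\le C\epsilon$ for every $\epsilon>0$. ∎

**Proof of Theorem 3.** The inequalities are Lemma 7 with $L'=w=1$. For each $\theta$, Lebesgue's differentiation theorem gives $Q_h(u,\theta)\to0$ for almost every $u\in S_\theta$. Since
$$\int_0^\infty\theta^{-1-p/3}|S_\theta|\,d\theta=\frac3p\int_0^1\kappa^{-p/3}<\infty,$$
dominated convergence yields $\Omega(h)\to0$. ∎

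**Proof of Lemma 9.** As $(2p+2)/3>1$, condition (B1) and the Hardy–Littlewood maximal inequality give
$$\int_0^1M(t)^{(2p+2)/3}\,dt<\infty.\tag{9}$$
Lemma 4 applies to $N$ and $N^t$, uniformly in $t$. Let $\tau$ be the total variation measure of $L'$. Up to an affine function, $N-N^t$ equals
$$U(y)=\int_t^y\big(\sqrt{L'(x)}-\sqrt{L'(t)}\big)\,dW(x)\qquad\text{or}\qquad U(y)=\xi\int_t^y\big(L'(x)-L'(t)\big)\,dx .$$
In both cases $\big\|\sup_{|y-t|\le r}|U(y)|\big\|_2\le C\sqrt r\,\tau[t-r,t+r]$, where $y$ ranges over $[0,1]$.

Let $r_0=hM(t)^{2/3}$, and let $\ell$ be the maximum of $r_0$ and the lengths of the two faces at $t$. By (3),
$$|A_n^W(t)-A_n^*(t)|\le2h^{-1/2}\sup_{|y-t|\le\ell}|U(y)|\le2h^{-1/2}\Big(\frac{2\ell}{r_0}\Big)^3\sum_{j\ge0}8^{-j}\sup_{|y-t|\le2^jr_0}|U(y)| .$$
Hölder's inequality and Lemma 4 then give
$$\mathbb E\big|A_n^W(t)^p-A_n^*(t)^p\big|\le CM(t)^{p/3}\sum_{j\ge0}4^{-j}\,\tau[t-2^jr_0,t+2^jr_0].$$
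Integrating separately over $\{M\le M_0\}$ and $\{M>M_0\}$ bounds the integral in the lemma by
$$Ch\,M_0^{(p+2)/3}+CM_0^{-(p+2)/3}\int_{\{M>M_0\}}M^{(2p+2)/3}.$$
Take $M_0^{(p+2)/3}=\epsilon h^{-1/2}$, use (9), and let $\epsilon\downarrow0$. ∎

**Proof of Lemma 10.** Let $X=\Lambda+h^{3/2}N$. Divide $[0,1]$ into blocks $I_j$ of length $Rh$, the last one possibly shorter. Put
$$U_j=h^{-1}\int_{I_j}\big(h^{-2}D_{I_j}X(t)\big)^pw(t)\,dt,\qquad T_{n,R}=h^{1/2}\sum_jU_j .$$
We first show that
$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathrm{Var}(T_n-T_{n,R})=0.\tag{10}$$

Both $T_n$ and $T_{n,R}$ are $p$-th powers of nonnegative convex functionals of $N$ that are Lipschitz in the supremum norm. They are therefore almost surely differentiable along Cameron–Martin directions $f$ of $W$, with derivative $\int\nabla T(y)f'(y)\,dy$. Their difference satisfies the Gaussian Poincaré inequality $\mathrm{Var}\,T\le\mathbb E\int_0^1\nabla T(y)^2\,dy$; see Bogachev (1998, Chapter 5).

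Write $\tilde f(y)=\int_0^y\sqrt{L'}f'$. By (3), the linear map
$$f\mapsto\frac ph\int_0^1A_n^W(t)^{p-1}\,\Delta_{F(t)}\tilde f(t)\,w(t)\,dt$$
is a subgradient of $T_n$, so it is the derivative whenever that exists. Now $\Delta_J\tilde f(t)$ is the integral of $\tilde f'$ against a kernel that is supported on $J$ and bounded by $1$. Hence $\nabla T_n(y)$ is determined by $F(y)$ and the values of $A_n^W$ on it, and
$$|\nabla T_n(y)|\le Y(y):=Ch^{-1}|F(y)|\sup_{F(y)}(A_n^W)^{p-1}.$$
By Lemma 4, $\|Y(y)\|_4\le CM(y)^{(p+1)/3}$.

The same formula holds for $T_{n,R}$, with faces computed within blocks. So $|\nabla T_{n,R}|\le Y$ by Lemma 2(i), and the two gradients agree at $y$ when $F(y)$ lies in one block. Let $d(y)$ be the distance from $y$ to the nearest endpoint of a block. Then
$$\mathrm{Var}(T_n-T_{n,R})\le C\int_0^1M(y)^{(2p+2)/3}\,\mathbb P\big(|F(y)|\ge d(y)\big)^{1/2}\,dy .$$
For large $n$, the set $\{d\le h\sqrt R\}$ has measure at most $3/\sqrt R$. Outside it, the probability is at most $\min\{1,CM(y)^{2/3}/\sqrt R\}$. Thus (10) follows from (9).

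Now fix $R$. The $U_j$ are independent. Their moments are bounded uniformly in $j$ and $n$, since $D_{I_j}X\le h^{3/2}D_{I_j}N$. At almost every $t$, the function $\lambda$ is differentiable with $\kappa(t)>0$, and $L'$ and $w$ are continuous. For such $t$, let $I_{j(t)}=[t_n,t_n+Rh]$ be the block containing $t$. Up to affine functions, $h^{-2}X(t_n+hs)$ converges in distribution in $C[0,R]$ to $L'(t)^{1/2}W(s)-\kappa(t)s^2/2$. Put
$$c_1=\Big(\frac{\kappa}{2L'^2}\Big)^{1/3},\qquad c_2=\Big(\frac{4L'}{\kappa^2}\Big)^{1/3},\qquad v(R)=\frac1R\mathrm{Var}\int_0^R\zeta_R(s)^p\,ds,$$
where $\zeta_R=D_{[0,R]}[W(s)-s^2]$. By scaling, $R^{-1}\mathrm{Var}\,U_{j(t)}$ tends to $w^2c_1^{-2p}c_2\,v(R/c_2)$, evaluated at $t$. Bounded convergence and Lyapunov's theorem give
$$T_{n,R}-\mathbb ET_{n,R}\xrightarrow{d}N(0,\sigma_R^2),\qquad\sigma_R^2=\int_0^1w^2c_1^{-2p}c_2\,v(R/c_2)\,dt .$$

The process $\zeta$ is stationary. By Lemma 4, computing $\zeta(s)^p$ on an interval containing $[s-x,s+x]$, instead of on $\mathbb R$, changes it by at most $C(1+x)^{-2}$ in $L_2$. Versions computed on disjoint intervals are independent, so $\mathrm{cov}(\zeta(0)^p,\zeta(s)^p)$ is integrable. The same bound gives $\big\|\int_0^R(\zeta^p-\zeta_R^p)\big\|_2\le C$. Hence
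$$v(R)\to2\int_0^\infty\mathrm{cov}(\zeta(0)^p,\zeta(s)^p)\,ds .$$
Since also $v(R)\le CR$, the function $v$ is bounded. By (B1) and dominated convergence, $\sigma_R^2\to\sigma^2$. Together with (10), this proves the lemma. ∎

**Proof of Theorem 8.** Let $A_n^B=h^{-2}D[\Lambda+h^{3/2}B_n\circ L]$. Up to an additive constant, $B_n\circ L$ can be represented as $N$ or as $N-\xi L$. By Lemma 9,
$$h^{-1/2}\int_0^1(A_n^B)^pw=T_n+o_P(1),\qquad\mathbb ET_n=h^{-1/2}\tilde m_n+o(1).$$
Lemmas 7 and 10 now give the stated convergence with $A_n^B$ in place of $A_n$.

The map $D$ is $2$-Lipschitz in the supremum norm, so $\sup|A_n-A_n^B|=o_P(h^{1/2})$ by (B2). The $L_p(w\,dt)$-norms of $A_n$ and $A_n^B$ are thus bounded in probability and differ by $o_P(h^{1/2})$. The same then holds for their $p$-th powers, which proves the first statement.

It follows that (1) is equivalent to $b_n=o(n^{-1/6})$. The remaining statements follow from (4), with Lemma 6 used to pass from $h=n^{-1/3}$ to all small $h$. ∎

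**Proof of Corollary 11.** Up to constant factors, $Q_h(u,\theta)$ is the sum of $\mathbf 1_{\{\min(u,1-u)\le r\}}$ and
$$\min\Big\{1,\frac1{\theta r}\int_{(0,1)\cap[u-r,u+r]}(\kappa(y)-\theta)_+\,dy\Big\}.$$
The set $S_\theta$ is null for $\theta\le k_0$ and has full measure for $\theta>k_1$. So the first term contributes an amount of exact order $h$ to $\Omega(h)$.

For the second term only $\theta\in(k_0,k_1)$ matters. There the ratio is bounded, so the minimum can be dropped at the cost of a constant. Moreover,
$$\int_{\kappa(u)}^\infty(\kappa(y)-\theta)_+\,d\theta=\tfrac12(\kappa(y)-\kappa(u))_+^2 .$$
The contribution therefore lies between $c\,\bar\omega(k_1^{-2/3}h)$ and $C\,\bar\omega(k_0^{-2/3}h)$, where
$$\bar\omega(h)=\frac1h\iint_{u,y\in[0,1],\ |u-y|\le h}(\kappa(y)-\kappa(u))^2\,du\,dy .$$
Clearly $\bar\omega\le2\omega$ and $\omega(2h)\le4\omega(h)$. Conversely, for $y\le h\le1$, average the inequality
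$$(\kappa(t+y)-\kappa(t))^2\le2(\kappa(t+y)-\kappa(z))^2+2(\kappa(z)-\kappa(t))^2$$
over $z$ in a subinterval of $[0,1]$ of length $h$ containing $[t,t+y]$, and integrate over $t$. This gives $\omega\le4\bar\omega$. Hence $\Omega(h)\asymp h+\omega(h)$, and Theorem 8 applies. ∎

**Proof of the statements in Example 12.** (a) Splitting the series at $2^j\approx1/|t-u|$ shows that $\kappa$ is Hölder continuous of order $s$, so $\omega(h)\le Ch^{2s}$. The function $\kappa$ has period $1/2$. For $y=2^{-j-1}$, Parseval's identity gives
$$\int_0^{1-y}(\kappa(t+y)-\kappa(t))^2\,dt\ge\frac12\int_0^1(\kappa(t+y)-\kappa(t))^2\,dt\ge c\,2^{-2js}.$$
Thus $\omega(h)\asymp h^{2s}$, and the claims follow from Corollary 11, (4) and Theorem 8.

(b) Here $\kappa=1$, so only $\theta>1$ contributes to $\Omega$. The function $Q_h(\cdot,\theta)$ vanishes outside the $r$-neighborhood of the Cantor set, which has measure of order $r^{1-d}\le h^{1-d}$. On the $r/2$-neighborhood we have $\nu[u-r,u+r]\ge cr^d$, so there $Q_h\ge c$ for $\theta\in(1,2)$. Hence $\Omega(h)\asymp h^{1-d}$.

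(c) Up to a null set, $S_\theta$ is a union of a bounded number of intervals. On $S_\theta$, the function $Q_h(\cdot,\theta)$ vanishes except within distance $r$ of their endpoints and of the jumps of $\lambda$. So $\Omega(h)\le C\Theta(h)=o(h^{1/2})$ by Lemma 7. ∎

**Proof of Theorem 13.** We use perturbations with random signs, as in the lower bounds of Birgé and Massart (1995) for integral functionals. Let $\chi\not\equiv0$ be twice continuously differentiable on $\mathbb R$ and supported on $[0,1]$, with $|\chi'|,|\chi''|\le1/2$. Fix $R\ge1$, and put $K=\lfloor1/(Rh)\rfloor$ and $\beta=1/K$. For $\xi\in\{-1,1\}^K$, define
$$\lambda_0(t)=-t,\qquad\lambda_\xi(t)=-t-\beta^{5/4}\sum_{j=0}^{K-1}\xi_j\,\chi(Kt-j).$$
The function $\kappa_\xi=-\lambda_\xi'$ satisfies $|\kappa_\xi-1|\le1/2$ and
$$|\kappa_\xi(t)-\kappa_\xi(u)|\le\beta^{1/4}\min\{1,|t-u|/\beta\}.$$
Hence $\lambda_\xi\in\mathcal H$, and its modulus satisfies $\omega(h)\le\beta^{1/2}R^{-2}$.

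We have $\int(\kappa_\xi-1)=0$ and $\int(\kappa_\xi-1)^2=\beta^{1/2}\int\chi'^2$. Strong convexity of $x^{-p/3}$ on $[1/2,3/2]$ gives $m(\lambda_\xi)-m(\lambda_0)\ge c_0\beta^{1/2}$. By (2), Theorem 3 and Corollary 11,
$$m_n(\lambda_\xi)-m_n(\lambda_0)\ge(c_0-CR^{-2})\beta^{1/2}-Ch,$$
with $c_0$ and $C$ independent of $R$ and $\xi$. Fix $R$ large. Then for some $c>0$ the right side is at least $2ch^{1/2}$ for all large $n$.

Let $\bar{\mathbb P}$ be the uniform mixture of the laws $\mathbb P_{\lambda_\xi}$. By the Cameron–Martin formula,
$$\mathbb E_{\lambda_0}\Big(\frac{d\bar{\mathbb P}}{d\mathbb P_{\lambda_0}}\Big)^2=\Big[\cosh\Big(n\beta^{7/2}\!\int\chi^2\Big)\Big]^K\le\exp(Cn^2\beta^6)\le C_1,$$
where $C_1$ does not depend on $n$. Suppose that $\mathbb P_\lambda(|\widehat m-m_n(\lambda)|\ge ch^{1/2})\le\alpha$ throughout $\mathcal H$. The event $\{\widehat m\ge m_n(\lambda_0)+ch^{1/2}\}$ then has probability at most $\alpha$ under $\mathbb P_{\lambda_0}$, and at least $1-\alpha$ under $\bar{\mathbb P}$. By Cauchy–Schwarz, $1-\alpha\le\sqrt{C_1\alpha}$, so $\alpha$ is bounded away from zero. ∎
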